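# The $n^{3/2}$ Limit of Translation-Invariant Similarity Profiles under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible instance-based learning derives set-valued predictions from a similarity profile with $m$ bins, and errs with probability at most $2m/(n+1)$ after $n$ cases. We determine how far this guarantee can be improved for regression on the cube $[0,1]^d$, assuming Gaussian noise, a bounded regression function, and an instance density bounded above and below. If the similarity measure is translation-invariant and a constant share of all pairs falls into bins of probability at most $n^{-a}$, where $0<a\le 3/2$, the error is at least $n^{-(\sqrt{4-2a}-1)^2-o(1)}$. For $a>3/2$ it does not tend to zero. Euclidean similarity with bins of comparable probability attains this bound. With slightly fewer than $n^{3/2}$ such bins and a continuous regression function, the prediction at an interior point converges to the shortest interval of any prescribed confidence. We also find the exact error exponent for equi-width bins, which break down at $n^{\min(3/2,\,1+1/d)}$.

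## 1 INTRODUCTION

Instance-based learning rests on the expectation that similar instances carry similar labels. Hüllermeier [7, 8] turned this expectation into a method with a guarantee, called credible instance-based learning (CIBL). The scale of instance similarities is divided into $m$ bins, and for each bin one records the least label similarity observed among the corresponding pairs of stored cases. Every stored case then restricts the label of a query, and the prediction is the intersection of these restrictions. With $n$ stored cases, it misses the true label with probability at most $2m/(n+1)$.

Refining the partition makes predictions more precise, so one would like to use many bins. The guarantee becomes empty at about $n/2$ bins. On the other hand, the profile is estimated from about $n^2/2$ pairs, which suggests that many more bins might be affordable.

General theory does not decide between these two views. The bound is of the kind known for stable sample compression [2, 4], since the profile is determined by at most $2m$ cases. Compression bounds have recently been shown to be tight over all stable schemes [11], and exact risk laws are available once the distribution of the number of determining cases is known [3]. For CIBL, however, that number is the unknown quantity, because one case can determine many bins. The margin bounds of [1] concern a formulation of case-based inference as classification. Work on extremes indexed by pairs [6, 9] studies the overall maximum, whereas CIBL depends on the overlap among many maxima. We know of no earlier lower bound for CIBL under Gaussian noise, and of no guarantee in this setting for more than $n$ bins.

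In this paper, we answer the question for Gaussian regression on a cube, a model that contains the artificial example of [7]. For translation-invariant similarity measures and bins of comparable probability, the limit is $n^{3/2}$ bins. We prove a lower bound on the error at every polynomial resolution below this limit, and we construct partitions that match its exponent. Near the limit, and for continuous regression functions, these partitions give asymptotically shortest prediction intervals. Conformal methods based on density estimates are known to have such a property [10]. CIBL achieves it using only maxima and minima of labels and their differences.

Section 2 fixes the model, and Section 3 proves the lower bound. Section 4 gives the matching construction and determines its precision. Section 5 treats the equi-width partition used in [7], and shows that for fixed $m$ the constant $2m$ is sharp even in our model.

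## 2 PRELIMINARIES

Throughout the paper, the instance space is $\mathcal X=[0,1]^d$ with $d$ fixed. The query $x_0$ and the stored instances $x_1,\dots,x_n$ are independent, with a fixed distribution $\mu$ whose density is bounded away from zero and infinity. Their labels are
$$\lambda_i=f(x_i)+\nu\,\xi_i ,$$
where $f$ is a fixed bounded measurable function, $\nu>0$ is fixed, and the $\xi_i$ are standard normal, independent of each other and of the instances. Label similarity is a strictly decreasing function of $|\lambda-\lambda'|$ that equals 1 at 0.

Let $\sigma_{\mathcal X}$ be a reflexive, symmetric, measurable similarity measure with values in $[0,1]$. Let $A_1,\dots,A_m$ be a partition of $[0,1]$ into intervals, called bins. Both may depend on $n$, but not on the data. We write $k(x,y)$ for the index of the bin that contains $\sigma_{\mathcal X}(x,y)$. The empirical similarity profile of [7] is equivalent to the list of radii
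$$w_k=\max\{|\lambda_i-\lambda_j| : 1\le i<j\le n,\ k(x_i,x_j)=k\},$$
with $\max\emptyset=0$. The prediction at $x$ is $C^{est}(x)=[L(x),U(x)]$, where
$$L(x)=\max_{1\le i\le n}\big(\lambda_i-w_{k(x,x_i)}\big),\qquad U(x)=\min_{1\le i\le n}\big(\lambda_i+w_{k(x,x_i)}\big).$$
It is empty if $L(x)>U(x)$. The query *violates* case $i$ if $|\lambda_0-\lambda_i|>w_{k(x_0,x_i)}$. The error $e_n=\Pr(\lambda_0\notin C^{est}(x_0))$ is the probability that it violates some case.

**Theorem 1 (Hüllermeier [7])** $e_n\le 2m/(n+1)$.

We shall need the standard leave-one-out argument behind this bound. Among all $n+1$ cases, the label differences are almost surely positive and distinct. Call a case *critical* for a bin if it belongs to the pair with the largest label difference in that bin. The query violates a case with $k(x_0,x_i)=k$ exactly when it is critical for bin $k$. By exchangeability, any single bin therefore contributes at most $2/(n+1)$ to the error, and
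$$e_n=\frac{\mathbb E[\text{number of cases critical for some bin}]}{n+1}. \tag{1}$$

We measure the size of a bin in two ways:
$$q_k=\Pr\big(k(x_1,x_2)=k\big),\qquad p_k=\sup_{x\in\mathcal X}\Pr\big(k(x,x_1)=k\big)\ \ge q_k .$$
We call $q_k$ the probability of the bin.

The measure $\sigma_{\mathcal X}$ is *translation-invariant* if $\sigma_{\mathcal X}(x,y)=\psi(x-y)$ for some function $\psi$. This allows arbitrary norms, feature weights and transformations of the distance. The *Euclidean* measure is $\exp(-\gamma\|x-y\|_2)$ with fixed $\gamma>0$, as proposed in [7]. For this measure, bin $k$ corresponds to a possibly empty interval $I_k\subseteq[0,\sqrt d]$ of distances.

Since the method is equivariant under scaling of the labels, all proofs take $\nu=1$. We put $B=\sup f-\inf f$, $t_+=\max(t,0)$, $\ln_+t=\ln\max(t,1)$ and $Q(z)=\Pr(\xi_0>z)$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. For $z\ge0$,
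$$c\,e^{-z^2/2}/(1+z)\le Q(z)\le e^{-z^2/2}. \tag{2}$$
We also use the fact that $\max_{0\le i\le n}|\xi_i|\le\sqrt{2\ln n}$ with probability tending to 1.

## 3 A LOWER BOUND ON THE ERROR

### 3.1 Narrow Predictions

Among $K$ stored cases, one has noise close to $-\sqrt{2\ln K}$. A bin containing about $N$ pairs has a radius of at most about $2\sqrt{\ln N}$. If the extreme case is linked to the query through such a bin, it pulls $U(x)$ down. The following lemma makes this precise, allowing for the influence of that case on the radius.

**Lemma 1** *For every $\varepsilon\in(0,1)$ there is a number $K_0$ with the following property. Let $K,N\ge K_0$, let $x\in\mathcal X$, and let $J$ be a set of bins such that*

1. *$n\Pr(k(x,x_1)\in J)\ge K$,*
2. *$n^2p_k\le N$ for all $k\in J$,*
3. *$|f(y)-f(y')|\le b$ whenever $k(y,y')\in J$.*

*Then, with probability at least $1-\varepsilon$, we have $U(x)\le f(x)+T$ and $L(x)\ge f(x)-T$, where*
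$$T=2\sqrt{\ln N}-\sqrt{2\ln K}+2b+2\varepsilon .$$

**Proof.** Put $z=\sqrt{2\ln K}$ and $s=2\sqrt{\ln N}+\varepsilon$. Call case $i$ eligible if $k(x,x_i)\in J$ and $-z\le\xi_i\le -z+\varepsilon$. For large $K$, each case is eligible with probability at most $1/2$, and the expected number of eligible cases is at least
$$K\cdot\frac{\varepsilon}{2}\cdot\frac{e^{-(z-\varepsilon/2)^2/2}}{\sqrt{2\pi}} .$$
This tends to infinity with $K$, so an eligible case exists with probability tending to 1.

Condition on the first eligible index $i$ and on $(x_i,\xi_i)$, and let $k=k(x,x_i)$. The other cases remain independent. The law of each is either unchanged or conditioned on being ineligible, and is thus at most twice the original law.

We count the pairs in bin $k$ whose noise terms differ by more than $s$. The expected number of such pairs not containing $i$ is at most
$$\tfrac12n^2\cdot4p_k\cdot2e^{-s^2/4}\le4Ne^{-s^2/4}.$$
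A pair $\{i,j\}$ requires $|\xi_j|>s-z$. Since $s^2\le2z^2+2(s-z)_+^2$ and $K\le n$, the expected number of these pairs is at most
$$n\cdot2p_k\cdot2e^{-(s-z)_+^2/2}\le\frac{4N}{n}\,Ke^{-s^2/4}\le4Ne^{-s^2/4}.$$

Now $Ne^{-s^2/4}\le e^{-\varepsilon\sqrt{\ln N}}$. For large $K_0$, therefore, with probability at least $1-\varepsilon/2$ the index $i$ exists and $w_k\le s+b$. In that event,
$$U(x)\le\lambda_i+w_k\le(f(x)+b-z+\varepsilon)+(s+b)=f(x)+T.$$
The claim about $L(x)$ follows by negating all labels. □

### 3.2 Translation-Invariant Similarity Measures

No lower bound can depend on $m$ alone, since one can add bins that are never used. We therefore describe the resolution of a partition by the probabilities of its bins. Define
$$\theta(a)=\big(\sqrt{4-2a}-1\big)^2,\qquad 0<a\le3/2 .$$

**Theorem 2** *Let the similarity measures be translation-invariant, and fix $a,\delta>0$. Suppose that, for all large $n$, the bins with $q_k\le n^{-a}$ have total probability at least $\delta$. If $a\le3/2$, then*
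$$e_n\ge n^{-\theta(a)-o(1)}.$$
*If $a>3/2$, then $\liminf e_n\ge\delta$.*

**Proof.** We may assume $a<2$. The sets $S_k=\{z\in[-1,1]^d:\psi(z)\in A_k\}$ are disjoint, and $p_k\le C\operatorname{vol}(S_k)$. Hence $\sum_kp_k\le C$, and the bins with $p_k>q_k\ln n$ have total probability at most $C/\ln n$.

Let $J$ consist of the bins with $q_k\le n^{-a}$ and $p_k\le q_k\ln n$. The function $\pi(x)=\Pr(k(x,x_1)\in J)$ is at most 1 and has mean at least $\delta-o(1)$. Consequently, $\pi(x_0)\ge1/\ln n$ with probability at least $\delta-o(1)$.

At each such query, Lemma 1 applies with $K=n/\ln n$, $N=n^{2-a}\ln n$, $b=B$ and any fixed $\varepsilon$. It gives
$$T=\big(\sqrt{4-2a}-1+o(1)\big)\sqrt{2\ln n}.$$
Since $\xi_0$ is independent of $x_0$ and the stored cases,
$$e_n\ge(\delta-o(1))(1-\varepsilon)\Pr(|\xi_0|>T).$$
For $a\le3/2$, the claim follows from (2). For $a>3/2$, we eventually have $T<0$, and $\varepsilon$ is arbitrary. □

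Thus no choice of norm, feature weights or cut points, made before seeing the data, supports a resolution exponent above $3/2$. This holds for every bounded regression function, even a constant one.

Translation invariance cannot simply be dropped. Divide $\mathcal X$ into $M$ cells of equal probability, and define the similarity of distinct instances so that each of the $m=M(M+1)/2$ unordered pairs of cells has its own bin. Every critical case then has the largest or the smallest label in its cell. By (1), $e_n\le2M/(n+1)$, which tends to zero whenever $m=o(n^2)$.

## 4 BALANCED PARTITIONS

From now on, the similarity measure is Euclidean. A sequence of partitions is *balanced* if $c/m\le q_k\le C/m$ for all bins. To construct one, cut the distance scale at the $j/m$-quantiles of the distance between two uniform points of the cube. This requires no knowledge of $\mu$, $f$ or $\nu$.

### 4.1 Distances and Radii

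To bound the error from above, we must show that no radius is unusually small. We begin with the geometry of the cube. For a distance $r\in[0,\sqrt d]$, write $u=u(r)=1-r/\sqrt d$.

**Lemma 2**

*(a) The density of $\|x_1-x_2\|$ at $r$ is at least $c\,r^{d-1}u^{2d-1}$.*

*(b) For every $x\in\mathcal X$, the density of $\|x-x_1\|$ at $r$ is at most $C\,r^{d-1}u^{d-1}$.*

*(c) If two points of $\mathcal X$ are at distance $r$, each lies within $2du$ of a corner.*

*(d) Every bin of every partition satisfies $p_k\le C\sqrt{q_k}$.*

**Proof.** The density of $x_1-x_2$ at $z$ is at least $c\prod_j(1-|z_j|)_+$. Write $z=r\omega$ with $\|\omega\|=1$. If $\omega$ is within $u/(2\sqrt d)$ of $(1,\dots,1)/\sqrt d$, every factor is at least $u/2$. These directions have surface measure at least $cu^{d-1}$, which proves (a).

If $z$ is a difference of two points of $\mathcal X$ and $\|z\|=r$, then
$$\sum_j(1-|z_j|)\le\sum_j(1-z_j^2)=d-r^2\le2du .$$
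This proves (c). It also confines the direction of $z$ to $2^d$ caps of radius $O(u)$, which proves (b).

For (d), split $I_k$ at $u=1/2$. It suffices to treat each part as a bin of its own. On the part with $u\ge1/2$, (a) and (b) give $p^2\le p\le Cq$. On a part with $u_1\le u\le u_2\le1/2$, they give
$$p^2\le C(u_2^d-u_1^d)^2\le C(u_2^{2d}-u_1^{2d})\le Cq .\qquad\square$$

Property (d) prevents the pairs of a bin from concentrating on a few cases. This permits a second-moment argument.

**Lemma 3** *Let $S\subseteq\mathcal X^2$ have $\mu\times\mu$-measure $q>0$, and let all its sections, in either coordinate, have $\mu$-measure at most $H\sqrt q$. For $z\ge0$, the probability that no two stored cases satisfy*
$$(x_i,x_j)\in S,\qquad \xi_i>z,\qquad \xi_j<-z$$
*is at most $2\exp(-c_H\,n\sqrt q\,Q(z))$, where $c_H>0$ depends only on $H$.*

**Proof.** Write $Q=Q(z)$ and $\ell=\lceil1/(\sqrt q\,Q)\rceil$. In a block of $2\ell$ cases, let $Z$ count the required pairs with $i$ in the first half and $j$ in the second. Then $\mathbb EZ=\ell^2qQ^2\ge1$. Only pairs sharing a case are dependent, so
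$$\operatorname{Var}Z\le\mathbb EZ+2\ell^3Q^3Hq^{3/2}\le(1+2H)(\mathbb EZ)^2 .$$
It follows that $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(2+2H)$. The sample contains at least $n\sqrt q\,Q/4-1$ disjoint blocks, and these are independent. The claim holds with $c_H=1/(8+8H)$. □

### 4.2 Confidence

Consider any partition with $m\le n^2$. Put $z_k=\sqrt{\ln_+(n^2q_k/\ln^6n)}$, and let $G$ be the event that
$$w_k\ge2z_k-B\quad\text{for all }k .$$
The inequality is trivial if $z_k=0$. Otherwise, (2) gives $n\sqrt{q_k}\,Q(z_k)\ge\ln^2n$ for large $n$. By Lemmas 2(d) and 3,
$$\Pr(G^c)\le2n^2e^{-c\ln^2n}=o(1/n). \tag{3}$$

A plain union bound over the stored cases would lose the exponent, because a query with extreme noise violates many cases at once. We use Gallager's device of raising a conditional union bound to a power $\rho\le1$. It also underlies the error exponent of orthogonal signals in white Gaussian noise, which at high rates has the same algebraic form as $\theta$ [5].

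**Lemma 4** *Let $m\le n^2$ and $0<\rho\le1$. Let $R$ be a nonempty measurable set of distances, all lying in bins with $n^2q_k\ge N>0$, and put $\pi_R(x)=\Pr(\|x-x_1\|\in R)$. The probability that $G$ occurs and the query violates a case whose distance from it lies in $R$ is at most*
$$e^{O(\sqrt{\ln n})}\,N^{-2\rho/(1+\rho)}\ \mathbb E\big[(n\pi_R(x_0))^\rho\big],$$
*uniformly in $R$, $N$ and $\rho$.*

**Proof.** Let $z=\sqrt{\ln_+(N/\ln^6n)}$ and $s=2(z-B)_+$. Since $N\le n^2$,
$$s^2\ge4z^2-8Bz\ge4\ln N-O(\sqrt{\ln n}). \tag{4}$$
On $G$, a violation of the stated kind requires a case with $\|x_0-x_i\|\in R$ and $|\xi_0-\xi_i|\ge s$. We bound the probability of this larger event. By symmetry, at the cost of a factor 2, we may consider $\xi_0-\xi_i\ge s$ only.

Given $(x_0,\xi_0)$ and any $t\ge0$, the union and Chernoff bounds limit this probability to
$$y=n\pi_R(x_0)\exp\big(-t(s-\xi_0)+t^2/2\big),$$
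and hence to $\min(1,y)\le y^\rho$. Taking expectations gives
$$\mathbb E\big[(n\pi_R(x_0))^\rho\big]\exp\big(-\rho ts+\rho(1+\rho)t^2/2\big).$$
For $t=s/(1+\rho)$, the last factor is $\exp(-\rho s^2/(2+2\rho))$. Now apply (4). □

**Theorem 3** *For the Euclidean measure and balanced partitions with $m=n^{a+o(1)}$,*
$$e_n=n^{-\theta(a)+o(1)}\quad\text{if }0<a\le3/2,\qquad e_n\to1\quad\text{if }a>3/2 .$$

**Proof.** Theorem 2 applies with $\delta=1$ and every positive exponent smaller than $a$. Since $\theta$ is continuous, this gives the lower bounds. The upper bound is trivial for $a=3/2$.

For $a<3/2$, apply Lemma 4 to all distances, with $N=cn^2/m$ and $\rho=\sqrt{4-2a}-1$. Up to $o(1)$, the resulting exponent of $n$ is
$$\rho-\frac{\rho(4-2a)}{1+\rho}=-\rho^2=-\theta(a).$$
The contribution (3) is negligible because $\theta(a)<1$. □

The exponent in Theorem 2 is therefore best possible. For example, $n$ balanced bins give an error of $n^{-(3-2\sqrt2)+o(1)}$, where Theorem 1 gives no information.

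### 4.3 Precision

We next determine what the additional bins achieve. Define
$$t_n=2\sqrt{\ln(n^2/m)}-\sqrt{2\ln n}.$$

**Theorem 4** *Let the measure be Euclidean and $f$ continuous, and let $m\to\infty$ with $m\le n^{7/4}$. Suppose that the partitions are balanced, or that $d=1$ and all $A_k$ have length $1/m$. Then, for every interior point $x$ of $\mathcal X$,*
$$U(x)-\big(f(x)+\nu t_n\big)\to0,\qquad L(x)-\big(f(x)-\nu t_n\big)\to0$$
*in probability. Moreover, $e_n-2Q((t_n)_+)\to0$.*

**Proof.** Under either assumption, the longest interval $I_k$ has length tending to zero. For balanced partitions, this follows from Lemma 2(a). Also, every bin of the form $k(x,y)$ has $c/m\le q_k\le C/m$ for large $n$, with constants that may depend on $x$. In the second case, this holds because distances from $x$ stay away from 1.

Fix $\varepsilon\in(0,1)$. Choose $\eta\in(0,1/4)$ such that the $\eta$-ball around $x$ lies in $\mathcal X$, and $|f(y)-f(y')|\le\varepsilon$ whenever $\|y-y'\|\le\eta$. Constants may now depend on $\eta$. Let $n$ be so large that every $I_k$ has length at most $\eta/4$.

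For the upper bound on $U(x)$, let $J$ be the set of bins whose distance intervals meet $[0,\eta/2]$. These intervals lie in $[0,\eta]$, and $p_k\le Cq_k$ on $J$ by Lemma 2(a,b). Apply Lemma 1 with $K=cn$, $N=Cn^2/m$ and $b=\varepsilon$. With probability at least $1-\varepsilon$,
$$U(x)\le f(x)+t_n+4\varepsilon+o(1).$$

For the lower bound, we find, for each stored case $i$, a pair with extreme noise that lies near $(x,x_i)$ and in the same bin. Condition on $x_i$, let $k=k(x,x_i)$, and put
$$S=\{(y,y')\in\mathcal X^2:\ \|y-x\|\le\eta,\ \|y'-x_i\|\le\eta,\ \|y-y'\|\in I_k\}.$$
Write $x-x_i=r_0\omega_0$ with $\|\omega_0\|=1$. Take any $y'\in\mathcal X$ within $\eta/2$ of $x_i$, any $r\in I_k$, and any unit vector $\omega$ within $\eta/(4\sqrt d)$ of $\omega_0$. Then $y=y'+r\omega$ satisfies
$$\|y-x\|\le\|y'-x_i\|+|r-r_0|+r_0\|\omega-\omega_0\|\le\eta ,$$
so $(y,y')\in S$. The measure of $S$ is therefore at least $c\int_{I_k}r^{d-1}dr\ge cq_k\ge c/m$. Its sections have measure at most $p_k\le C\sqrt{q_k}$.

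Hence Lemma 3 applies to the other $n-1$ cases, with a constant $H$ and with $z=\sqrt{\ln(n^2/(m\ln^6n))}$. Except with probability $2e^{-c\ln^2n}$,
$$w_{k(x,x_i)}\ge f(x)-f(x_i)-2\varepsilon+2z .$$
With probability tending to 1, this holds for all $i$ simultaneously, and all $\xi_i$ are at least $-\sqrt{2\ln n}$. On adding $\lambda_i$, the terms $f(x_i)$ cancel, and we obtain
$$U(x)\ge f(x)+2z-\sqrt{2\ln n}-2\varepsilon=f(x)+t_n-2\varepsilon-o(1).$$

Since $\varepsilon$ is arbitrary, the claim about $U(x)$ follows. Negating the labels gives the claim about $L(x)$. Finally, $\xi_0$ is independent of the endpoints and has a bounded density. The conditional error at $x_0=x$ thus differs from $\Pr(|\xi_0|>t_n)$ by $o(1)$. The boundary of $\mathcal X$ has probability zero, so bounded convergence proves the last claim. □

In particular, for $\tau>0$, the choice
$$m=\Big\lceil n^{3/2}\exp\big(-\tau\sqrt{(\ln n)/2}\,\big)\Big\rceil \tag{5}$$
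gives $t_n\to\tau$. The prediction then converges to $[f(x)-\nu\tau,\ f(x)+\nu\tau]$. This is the shortest interval with conditional confidence $1-2Q(\tau)$, the one that would be used if $f$ and $\nu$ were known. The number of bins in (5) depends on neither of them, nor on the dimension.

By contrast, $m\le n$ implies $t_n\ge(2-\sqrt2)\sqrt{\ln n}$. Under the assumptions of Theorem 4, the width of the prediction therefore diverges throughout the range in which Theorem 1 is informative. Bounded width and a confidence bounded away from zero can be had together only if $m=n^{3/2+o(1)}$.

## 5 EQUI-WIDTH AND FIXED PARTITIONS

### 5.1 Equi-Width Partitions

The artificial example in [7] uses bins $A_k$ of equal length $1/m$. In higher dimensions, such bins contain few pairs at short distances. From dimension three on, this causes an earlier breakdown. Put $a_d=\min(3/2,\,1+1/d)$, and for $0<a\le a_d$ define
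$$\theta_d(a)=\begin{cases}\big(\sqrt{4-2a}-1\big)^2,& a\le(4d-2)/d^2,\\[4pt] \dfrac{d-2}{d-1}\Big(1+\dfrac1d-a\Big),& a>(4d-2)/d^2.\end{cases}$$
The second case occurs only for $d\ge3$.

**Theorem 5** *For the Euclidean measure and equi-width partitions with $m=n^{a+o(1)}$,*
$$e_n=n^{-\theta_d(a)+o(1)}\quad\text{if }0<a\le a_d,\qquad e_n\to1\quad\text{if }a>a_d .$$

**Proof.** Every $I_k$ has length at most $C/m$. Every nonempty $I_k$, except possibly the one containing $\sqrt d$, has length at least $c/m$. Integrating Lemma 2(a) over the middle half of such an interval gives
$$q_k\ge c\,r^{d-1}u(r)^{2d-1}/m\qquad\text{for every }r\in I_k . \tag{6}$$

*Upper bound.* Let $a\le a_d$ and $\rho=\max\big(\sqrt{4-2a}-1,\ 1-2/d\big)$. The first term is the larger one exactly when $a\le(4d-2)/d^2$, and in both cases
$$\theta_d(a)=\rho\Big(\frac{4-2a}{1+\rho}-1\Big)<1 .$$
If $\rho=0$, there is nothing to prove, so assume $\rho>0$.

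Three contributions to the error are $O(1/n)$. The first is the bin containing $\sqrt d$, by the argument preceding (1). The second is $G^c$, by (3). The third is the event that some distance from the query has $r/\sqrt d\le n^{-2}$ or $u\le n^{-2}$, by Lemma 2(b).

The remaining distances are covered by $O(\ln n)$ sets of the forms
$$R_h=\{r: h/2<r/\sqrt d\le h\},\qquad R'_h=\{r:h/2<u(r)\le h\},$$
where $h=1/2,1/4,\dots$ and the exceptional bin is removed from each set.

For $R_h$, (6) allows $N=cn^2h^{d-1}/m$, and $\pi_{R_h}\le Ch^d$. Lemma 4 bounds the contribution by $n^{-\theta_d(a)+o(1)}h^{\beta}$, where
$$\beta=\rho\Big(d-\frac{2(d-1)}{1+\rho}\Big)\ge0$$
because $\rho\ge1-2/d$.

For $R'_h$, (6) allows $N=cn^2h^{2d-1}/m$. By Lemma 2(b,c), $\pi_{R'_h}$ is at most $Ch^d$ and vanishes outside a set of probability at most $Ch^d$. The contribution is at most $n^{-\theta_d(a)+o(1)}h^{\beta'}$, where
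$$\beta'=d(1+\rho)-\frac{2\rho(2d-1)}{1+\rho}=\frac{d(1-\rho)^2+2\rho}{1+\rho}\ge0 .$$
Both estimates are uniform in $h$. Summing them proves the upper bound.

*Lower bound.* All bins have $q_k\le C/m$. As in the proof of Theorem 3, Theorem 2 gives $e_n\ge n^{-\theta(a)-o(1)}$ for $a\le3/2$, and $e_n\to1$ for $a>3/2$. It remains to consider $d\ge3$ and $a>(4d-2)/d^2$.

Put $\kappa=1-1/d$ and $E=1+1/d-a$, so that $E<\kappa(2\kappa-1)$. For fixed $v\in(0,1)$, let $r_n=n^{(v-1)/d}$, and let $J$ consist of the bins whose distance intervals meet $[0,r_n]$. Since $a>1/d$, these intervals eventually lie in $[0,2r_n]$. By Lemma 2(b), for $k\in J$,
$$n^2p_k\le Cn^2r_n^{d-1}/m=n^{E+\kappa v+o(1)} .$$
Let $N$ be the larger of this bound and $\ln n$. Lemma 1 applies at every $x$, with $K=cn^v$ and $b=B$. It gives $e_n\ge(1-\varepsilon)\Pr(|\xi_0|>T)$ for large $n$, where
$$T=\Big(\sqrt{2(E+\kappa v)_+}-\sqrt v+o(1)\Big)\sqrt{2\ln n}.$$

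If $E>0$, take $v=E/(\kappa(2\kappa-1))$. Then $2(E+\kappa v)=4\kappa^2v$, and (2) gives the exponent
$$(2\kappa-1)^2v=\frac{d-2}{d-1}\,E=\theta_d(a).$$
If $E=0$, arbitrarily small values of $v$ give $e_n\ge n^{-o(1)}$. If $E<0$, choose $v$ with $E+\kappa v<0$. Then $T<0$ eventually, and $e_n\to1$ because $\varepsilon$ is arbitrary. □

For $0<a\le1$, Theorem 1 has the exponent $1-a$, and the formula for $\theta_d$ gives $0<\theta_d(a)-(1-a)\le1/d$. For equi-width bins, then, the original bound is off by a power of $n$, but by no more than $n^{1/d+o(1)}$. Balanced bins remove this dependence on the dimension.

### 5.2 Fixed Partitions

The improvements above require a growing number of bins. For a fixed partition, Gaussian noise and a smooth regression function do not even permit a smaller constant. Let $g(x)=d^{-1/2}\sum_{j=1}^d(x^{(j)}-1/2)$, where $x^{(j)}$ is the $j$-th coordinate of $x$.

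**Theorem 6** *Let the measure be Euclidean, and fix a partition into $m$ bins of positive probability. For $f=\tanh\circ\,g$ and $\nu=1$, we have $(n+1)e_n\to2m$.*

**Proof.** The numbers $r_k=\sup I_k$ are positive and distinct. A pair in bin $k$ satisfies $|g(x)-g(y)|\le r_k$. On the compact set
$$\{(\alpha,\beta)\in[-\sqrt d/2,\sqrt d/2]^2:\ |\alpha-\beta|\le r_k\},$$
the function
$$\tanh\alpha-\tanh\beta=\frac{2\sinh(\alpha-\beta)}{\cosh(\alpha+\beta)+\cosh(\alpha-\beta)}$$
has the unique maximizer $(r_k/2,-r_k/2)$. Call its maximum $\Delta_k$.

Fix $\varepsilon>0$. The pairs of bin $k$ with $f(x)-f(y)>\Delta_k-\varepsilon$ form a set of measure $q>0$. Indeed, this set contains a neighborhood of a pair on the main diagonal, placed symmetrically about the center at a distance slightly below $r_k$.

Apply Lemma 3 to this set with $H=q^{-1/2}$ and $z=\sqrt{2\ln n}-\varepsilon$. With probability tending to 1, the largest label difference in bin $k$ is at least $\Delta_k+2\sqrt{2\ln n}-3\varepsilon$, while no noise difference exceeds $2\sqrt{2\ln n}$. The critical pair $(x,y)$ of the bin, ordered by decreasing label, then satisfies $f(x)-f(y)\ge\Delta_k-3\varepsilon$.

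By compactness, $(g(x),g(y))\to(r_k/2,-r_k/2)$ in probability. The $2m$ numbers $\pm r_k/2$ are distinct, so there are exactly $2m$ critical cases with probability tending to 1. The claim follows from (1). □

## 6 CONCLUDING REMARKS

For Gaussian regression on a cube, we have determined how much room the bound $2m/(n+1)$ leaves. Its constant is sharp for fixed $m$. For polynomially many bins of comparable probability, the best error exponent over all translation-invariant similarity measures is $(\sqrt{4-2a}-1)^2$, and the confidence tends to zero for $a>3/2$. Just below this limit, and for continuous regression functions, the Euclidean version of CIBL recovers the shortest prediction interval.

These results are asymptotic. The proof of Theorem 4 neglects terms of order $\ln\ln n/\sqrt{\ln n}$, so (5) should not be read as a calibration rule for moderate samples. Unlike Theorem 1, our upper bounds also rely on the noise model.

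We have treated the global profile with the intersection taken over all stored cases. The local, probabilistic and nearest-neighbor variants of [7] need a separate analysis. It also remains open how the limit depends on the tails of the noise distribution.
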